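# A gap in the admissible dimensions of bias-corrected empirical likelihood for a varying coefficient partially linear model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimensions $p\to\infty$ for which the bias-corrected empirical likelihood ratio of Li, Lin and Zhu (2012) is asymptotically $N(p,2p)$ throughout a class of varying coefficient partially linear models. The class has $C^2$ coefficient functions, coordinatewise Lipschitz covariate trends, a nondegenerate design and $k\ge4$ moments (conditional moments for the error). The bandwidth is deterministic, with $n^{-1/3}\lesssim h\ll n^{-1/6}$. The limit holds throughout the class if and only if
$$p=o\big(n^{\min(2/3,\,1-2/k)}\big)\quad\text{and}\quad \frac{nh^6\sqrt p}{1+ph^2}=O(1).$$
The second condition is not monotone in $p$. In one fixed Gaussian model, the calibration is correct for small $p$, has coverage tending to zero for intermediate $p$, and is correct again for larger $p$. Uniformity over $C^2$ balls requires the displayed ratio to tend to zero, and so fails at $h\asymp n^{-1/5}$, $p\asymp n^{2/5}$. This failure is shared by all linear smoothers with bounded operator norm and pointwise variance $O(n^{-4/5})$. Smoothing the covariates with a second bandwidth of order $n^{-1/3}$ closes the gap.

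*AMS subject classifications:* primary 62G20; secondary 62G08, 62G15.

*Keywords:* Empirical likelihood; Varying coefficient partially linear model; Diverging dimension; Bias correction; Undersmoothing; Lower bound.

## 1. Introduction

Semiparametric regressions are often fitted with a number of covariates that is not small relative to the sample size. A standard example is the varying coefficient partially linear model (VCPLM)
$$Y=X^T\alpha(U)+Z^T\beta+\varepsilon. \tag{1.1}$$
Here $U$ is a scalar, $\alpha(\cdot)$ is a vector of $q$ unknown functions with $q$ fixed, and $\beta$ has dimension $p=p_n\to\infty$. Profile methods for (1.1) were developed by Fan and Huang [5] for fixed $p$, and by Lam and Fan [8] for diverging $p$.

Empirical likelihood (EL) [12] gives confidence regions for $\beta$ without a variance estimate. Plugging in an estimate of $\alpha$ can change its limit law, and this is repaired by orthogonalizing the score [2,18,19]. Li, Lin and Zhu [10] studied the resulting bias-corrected empirical likelihood (BCEL) when $p$ diverges. They stated a normal limit under $p^{3+2/(k-2)}/n\to0$, where $k$ is the number of moments, for bandwidths up to $o(n^{-1/6})$. They stressed that undersmoothing is not needed. They also suggested that their rate, which is at best $n^{1/3}$, is likely to be optimal when nuisance functions are estimated.

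Without nuisance functions, Hjort, McKeague and Van Keilegom [7] obtained rates up to $n^{1/3}$. Chen, Peng and Qin [3] and Liu, Zou and Wang [11] obtained rates approaching $n^{1/2}$. Recently Shen and Xu [16] reached $p=o\{(n/\log n)^{2/3}\}$ for independent sub-Gaussian estimating functions. For parametric likelihood ratios, the exponent $2/3$ goes back to Portnoy [13]; see also He et al. [6]. All of these conditions are upper bounds on $p$.

This paper has two aims.

1. *The exact range of the BCEL.* Under the smoothness, moment and bandwidth conditions of Appendix A, we give a necessary and sufficient condition on $(p,h)$. With six moments and $h=O(n^{-1/5})$, every $p=o(n^{2/3})$ is allowed, which doubles the exponent suggested in [10]. For the regression scores considered here, this also exceeds the range of [16], without sub-Gaussianity and with the nuisance functions estimated.

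2. *A lower bound caused by smoothing.* The admissible dimensions need not form an interval. If $h=n^{-a}$ with $1/6<a<1/5$, the limit can fail at $p\asymp n^\gamma$ whenever $12a-2<\gamma<2-8a$. With six moments, it holds on both sides of this gap, up to $o(n^{2/3})$. At $h\asymp n^{-1/5}$, a gap at $p\asymp n^{2/5}$ remains for coverage that is uniform in $\alpha$. No linear smoother with bounded operator norm and the same order of pointwise variance removes it.

Section 2 defines the statistic and explains the gap. Section 3 contains the results, and Section 4 gives some numerical values. The theorems are proved in Appendix A, and the supporting results in Appendix B.

## 2. Bias-corrected empirical likelihood

Let $(Y_i,X_i,Z_i,U_i)$, $1\le i\le n$, be an i.i.d. sample from (1.1). Put
$$\Gamma(u)=E(XX^T\mid U=u),\qquad \mu(u)=\Gamma(u)^{-1}E(XZ^T\mid U=u),\qquad V=Z-\mu(U)^TX .$$
Then $E(VX^T\mid U)=0$. Bold letters denote stacked observations, so that $\mathbf Z$ is the $n\times p$ matrix with rows $Z_i^T$.

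Let $K_h(t)=K(t/h)/h$ and $\mathcal X_j(u)=(X_j^T,\,h^{-1}(U_j-u)X_j^T)^T$. The local linear smoothing matrix $S_h$ has entries
$$(S_h)_{ij}=\frac1n(X_i^T,0)\,\hat\Gamma_h(U_i)^{-1}\mathcal X_j(U_i)K_h(U_j-U_i),\qquad \hat\Gamma_h(u)=\frac1n\sum_jK_h(U_j-u)\mathcal X_j(u)\mathcal X_j(u)^T .$$
A generalized inverse is used if necessary. For smoothing matrices $S$ and $T$, define
$$\hat{\mathbf Z}=(I-T)\mathbf Z,\qquad e=(I-S)(\mathbf Y-\mathbf Z\beta),$$
$$\hat{\mathcal R}(\beta)=-2\max\Big\{\sum_i\log(n\omega_i):\ \omega_i\ge0,\ \sum_i\omega_i=1,\ \sum_i\omega_i\hat Z_ie_i=0\Big\}.$$
The value is $+\infty$ if no positive weights are feasible. The BCEL of [10] is the case $S=T=S_h$. Its confidence region rests on the assertion that, at the true $\beta$,
$$\mathcal W_n:=\frac{\hat{\mathcal R}(\beta)-p}{\sqrt{2p}}\xrightarrow{d}N(0,1). \tag{2.1}$$

The following informal calculation motivates the results. The residual vector $e$ contains a smoothing bias of squared length about $nh^4$. Only the part of this bias in the column space of $\hat{\mathbf Z}$ affects the statistic.

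Suppose that all $p$ covariates share a Lipschitz trend. Smoothing leaves an error of size $h$ in each of them, and hence an error of size $\sqrt p\,h$ in their normalized sum, whose noise has size one. The column space can therefore capture a fraction $ph^2/(1+ph^2)$ of the squared bias. Dividing by the scale $\sqrt p$ in (2.1) gives
$$\tau_n=\tau_n(h)=\frac{nh^6\sqrt p}{1+ph^2}\le\frac{nh^5}{2}. \tag{2.2}$$
This quantity increases until $p=h^{-2}$. It then decreases, because the captured bias saturates while $\sqrt p$ keeps growing.

That the two smoothing biases enter through their product is classical (Speckman [17]). Aligned oscillations of two nuisance functions are also a familiar device in lower bounds (Robins et al. [14]). What is new here is the saturation in (2.2) and the gap that it creates.

## 3. Main results

Conditions (C1)–(C8) are listed in Appendix A. Condition (C3) says that $\alpha$ is a fixed $C^2$ function, as in [10]. Condition (C3′) lets $\alpha$ vary with $n$ in a bounded subset of $C^2$, and thus expresses uniformity in $\alpha$.

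### 3.1. Admissible dimensions

Consider the growth condition
$$p=o\big(n^{\min(2/3,\,1-2/k)}\big). \tag{3.1}$$

**Theorem 1.** *Fix $k\ge4$. Let $p\to\infty$, let $K$ and $h$ satisfy (C4) and (C5), and take $S=T=S_h$. Consider sequences of models satisfying (C1), (C2) and (C6)–(C8).*

*(a) The limit (2.1) holds for all such sequences satisfying (C3) if and only if (3.1) holds and $\tau_n=O(1)$.*

*(b) It holds for all such sequences satisfying (C3′) if and only if (3.1) holds and $\tau_n\to0$.*

*(c) It holds for all such sequences with a fixed $\alpha\in C^3$ if and only if (3.1) holds.*

**Corollary 1.** *In the setting of Theorem 1, the limit (2.1) holds for all models under (C3) and all $p\to\infty$ satisfying (3.1) if and only if $h=O(n^{-1/5})$. Under (C3′), the corresponding condition is $h=o(n^{-1/5})$.*

**Remark 1.** The usual order $n^{-1/5}$ is thus the largest that works over the whole range (3.1) for each fixed $\alpha$. Uniformity in $\alpha$ over that range requires undersmoothing. If $h\asymp n^{-1/5}$ and (3.1) holds, uniform validity is equivalent to $|\log(p/n^{2/5})|\to\infty$.

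### 3.2. Partially linear model

The gap already occurs in the model
$$Y=\alpha(U)+Z^T\beta+\varepsilon,\qquad Z=\mu_0(U)\mathbf 1_p+V. \tag{3.2}$$
Here $U$ is uniform on $[0,1]$, $V\sim N(0,I_p)$ and $\varepsilon\sim N(0,1)$, and the three are independent. Write
$$\phi_m(u)=\sqrt2\cos(2\pi mu),\qquad \kappa(x)=\int K(t)\{1-\cos(2\pi xt)\}\,dt .$$
The function $\kappa$ is continuous, and positive for $x>0$.

**Theorem 2.** *Assume (C4) and (C5). Let $p\to\infty$ and $p=o(n^{2/3})$, and take $S=T=S_h$ in model (3.2).*

*(a) Let $c_j=j^{-2}$ and*
$$\mu_0=\sum_{j\ge1}c_j2^{-j}\phi_{2^j}\in C^1,\qquad \alpha=\sum_{j\ge1}c_j4^{-j}\phi_{2^j}\in C^2. \tag{3.3}$$
*If $\tau_n=O(1)$, then (2.1) holds. If $\tau_n/(\log n)^8\to\infty$, then $\mathcal W_n\to+\infty$ in probability.*

*(b) Let $h\sim h_0n^{-1/5}$ and $ph^2\to\theta^2$, where $h_0,\theta\in(0,\infty)$. Take $m=\lceil1/h\rceil$, $\mu_0=\phi_m/m$ and $\alpha=\phi_m/m^2$. Then*
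$$\mathcal W_n\xrightarrow{d}N\left(\frac{h_0^5\,\kappa(1)^4\,\theta}{\sqrt2\,\{1+\kappa(1)^2\theta^2\}},\ 1\right).$$

**Remark 2.** The functions (3.3) do not depend on $n$, $p$, $h$ or $K$. Take $h=n^{-0.18}$ and $p\asymp n^\gamma$. The coverage tends to the nominal level for $0<\gamma\le0.16$, to zero for $0.16<\gamma<0.56$, and to the nominal level again for $0.56\le\gamma<2/3$.

**Remark 3.** With $\gamma=1/5$, this example satisfies the hypotheses of Theorems 2 and 4 of [10], provided that the Lipschitz condition there is read entry by entry. This reading agrees with the factor $\sqrt p$ in their bound (A.7). Those theorems therefore need a further restriction, and Theorem 1 supplies it under our conditions. The proof in [10] gives the estimator of $\mu$ a bias $O(h^2)$, whereas a Lipschitz condition yields only $O(h)$.

### 3.3. Other smoothers

One might try to close the gap with a higher order kernel, splines or iterated smoothing. The next theorem applies to any such linear method once its variance is of the stated order.

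**Theorem 3.** *Let $p\to\infty$ and $p=o(n^{2/3})$. Let $d=d_n$ satisfy $n/d^6\to0$ and $d=O(n^{1/3})$. In model (3.2), let $S$ and $T$ be any matrices depending only on $U_1,\dots,U_n$ such that, with probability tending to one,*
$$\|S\|+\|T\|\le C,\qquad \max_i\sum_j(S_{ij}^2+T_{ij}^2)\le d/n. \tag{3.4}$$
*Suppose that $\liminf\tau_n(1/d)>0$. Then, for every real $x$ and every $\delta>0$, there are functions $\mu_0=\mu_{0n}$ bounded in $C^1$ and $\alpha=\alpha_n$ bounded in $C^2$ for which*
$$\limsup_{n\to\infty}P(\mathcal W_n\le x)\le\delta .$$

The second part of (3.4) bounds the variance of each fitted value. The choice $d\asymp n^{1/5}$, $p\asymp n^{2/5}$ gives the failure described in the abstract. The gap can be closed by allowing a larger variance in $T$ alone.

**Theorem 4.** *Fix $k\ge4$, let $p\to\infty$, and assume (C4) and (C5). Take $S=S_h$ and $T=S_g$ with $g\asymp n^{-1/3}$. Then (2.1) holds for all sequences of models satisfying (C1), (C2), (C3′) and (C6)–(C8) if and only if (3.1) holds.*

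**Remark 4.** The order $n^{-1/3}$ is the usual one for estimating a Lipschitz function. Each nuisance function may therefore be smoothed at its own optimal order. Our lower bounds concern the calibration (2.1) with linear smoothers, and are not bounds for arbitrary confidence regions. Bandwidths selected from the responses are not covered.

## 4. Numerical illustration

The values below are computed from the theorems and are not simulation results. Table 1 locates the gap.

**Table 1.** Exponents $\gamma\in(0,2/3)$ at which (2.1) can fail, for $h=n^{-a}$, $p\asymp n^\gamma$ and $k\ge6$.

| $a$ | Fixed $\alpha$ | Uniform in $\alpha$ |
|---|---|---|
| 0.17 | (0.04, 0.64) | [0.04, 0.64] |
| 0.18 | (0.16, 0.56) | [0.16, 0.56] |
| 0.19 | (0.28, 0.48) | [0.28, 0.48] |
| 0.20 | none | 0.40 |
| 0.25 | none | none |

Next take the example of Theorem 2(b) with $h_0=1$ and the Epanechnikov kernel, for which $\kappa(1)=1+3/(4\pi^2)$. When $ph^2$ tends to $0.01$, $1$ and $100$, a nominal 95% region has limiting coverage $0.940$, $0.886$ and $0.941$, respectively.

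## Appendix A. Proof of the theorems

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. Positive constants $c$ and $C$ do not depend on $n$. Inequalities between random quantities are asserted on events whose probability tends to one. The conditions are as follows, with $k\ge4$.

- **(C1)** The law of $(U,X)$ does not depend on $n$, and $E\|X\|^k<\infty$. The variable $U$ has a Lipschitz density $f$ on $[0,1]$ that is bounded away from zero.
- **(C2)** $\Gamma$ is Lipschitz and positive definite on $[0,1]$. Each entry of $\mu$ is bounded by $C$ and has Lipschitz constant at most $C$.
- **(C3)** $\alpha\in C^2[0,1]$ does not depend on $n$.
- **(C3′)** $\alpha=\alpha_n$ is a bounded sequence in $C^2[0,1]$.
- **(C4)** $K$ is a bounded symmetric density supported in $[-1,1]$.
- **(C5)** $h$ is deterministic, $nh^6\to0$ and $\liminf nh^3>0$.
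- **(C6)** The eigenvalues of $E(VV^T)$ lie in $[c,C]$.
- **(C7)** Given $(U,X,Z)$, the error has mean zero, variance at least $c$, and $k$th absolute moment at most $C$.
- **(C8)** $E\|V\|^k\le Cp^{k/2}$.

These are close to the conditions of [10]. The conditional bounds in (C7) are stronger than unconditional ones. The two coincide when the error is independent of the covariates, as in the proofs of [10]. We need neither their condition (C9) nor a vanishing third moment.

Let $M=(X_i^T\alpha(U_i))_{i\le n}$ and $b=(I-S)M$. With $\varepsilon$ now denoting the vector of errors, $e=\varepsilon+b-S\varepsilon$. Let $D=\operatorname{diag}(\sigma_i^2)$ contain the conditional error variances, and let $\Pi$ be the orthogonal projection onto the column space of $\hat{\mathbf Z}$. Put $\rho_i^2=b_i^2+\sum_jS_{ij}^2$. We use four properties of the design:

- **(D1)** $\hat{\mathbf Z}^T\hat{\mathbf Z}\succeq cnI$, $\ \sum_i\|\hat Z_i\|^4=O_P(np^2)$ and $\sum_i\|\hat Z_i\|^k=o_P(n^{k/2})$.
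- **(D2)** $\|S\|\le C$ and $\|\hat{\mathbf Z}^TS\|_*=o_P(\sqrt{np})$.
- **(D3)** $\sum_i\rho_i^2=O_P(n^{1/3})$ and $\sum_i\rho_i^4=o_P(1)$.
- **(D4)** $\|\Pi b\|^2=o_P(p)$.

Under (D1), $\|\Pi x\|^2\le Cn^{-1}\|\hat{\mathbf Z}^Tx\|^2$ for every $x$. The next two propositions are proved in Appendix B.

**Proposition A.1.** *Let $S$ and $T$ depend only on the covariates. Assume (C7), (D1)–(D4), $p\to\infty$ and $p=o(n^{2/3})$. Let $z$ be a vector in the column space of $\hat{\mathbf Z}$, depending only on the covariates, with $\|z\|^2=O_P(\sqrt p)$ and $\sum_iz_i^4=o_P(1)$. Then*
$$o_P(\sqrt p)\le\hat{\mathcal R}(\beta)-Q-2z^Tb+z^TDz\le C\|\Pi(b-Dz)\|^2+o_P(\sqrt p), \tag{A.1}$$
*where $(Q-p)/\sqrt{2p}\xrightarrow{d}N(0,1)$. In particular, taking $z=0$, the limit (2.1) holds if $\|\Pi b\|^2=o_P(\sqrt p)$.*

Let $\Gamma_h(u)=E\hat\Gamma_h(u)$, and define the population fit
$$\bar\alpha(u)=(I_q,0)\,\Gamma_h(u)^{-1}E\{K_h(U_1-u)\mathcal X_1(u)M_1\}.$$
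Define $\bar\mu$ in the same way, with $Z_1^T$ in place of $M_1$ and a bandwidth $g$ in place of $h$. Put $\bar Z_i=Z_i-\bar\mu(U_i)^TX_i$ and $\bar b_i=X_i^T(\alpha-\bar\alpha)(U_i)$, and let
$$\nu=E(\bar Z_1\bar b_1)=\int_0^1(\mu-\bar\mu)^T\Gamma(\alpha-\bar\alpha)f\,du .$$

**Proposition A.2.** *Assume (C1), (C2), (C3′), (C4)–(C8), $p\to\infty$ and (3.1). Let $S=S_h$ and $T=S_g$, where $cn^{-1/3}\le g\le Ch$. Then (D1)–(D4) hold. Moreover, with $C$ not depending on $\alpha$,*
$$\sup_u\|\mu-\bar\mu\|_F\le C\sqrt p\,g,\qquad \sup_u\|\alpha-\bar\alpha\|\le C\|\alpha''\|_\infty h^2, \tag{A.2}$$
$$\|\hat{\mathbf Z}-\bar{\mathbf Z}\|_F^2=O_P(p/g),\qquad\|b-\bar b\|^2=O_P(h^3),\qquad\|\hat{\mathbf Z}^T\bar b-n\nu\|^2=O_P(nph^4/g), \tag{A.3}$$
$$\|\Pi b\|^2\le Cn\min\{\|\alpha''\|_\infty^2h^4,\ \|\nu\|^2\}+o_P(\sqrt p). \tag{A.4}$$

### Proof of Theorem 1

*Step 1: sufficiency in (b).* By (A.2) and (A.4),
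$$\|\Pi b\|^2\le C\|\alpha''\|_\infty^2\,nh^4\min(1,pg^2)+o_P(\sqrt p). \tag{A.5}$$
For $g=h$, we have $nh^4\min(1,ph^2)\le2\tau_n\sqrt p$. Proposition A.1 gives (2.1).

*Step 2: sufficiency in (c).* Put $\kappa_2=\int t^2K(t)\,dt$. For $u\in[h,1-h]$,
$$\Gamma_h(u)=\operatorname{diag}(1,\kappa_2)\otimes(f\Gamma)(u)+O(h).$$
Local linear fitting reproduces linear coefficient functions. Hence, on this interval,
$$\bar\mu(u)-\mu(u)=\int K_h(v-u)\{\mu(v)-\mu(u)\}\,dv+O(\sqrt p\,h^2),$$
$$\bar\alpha(u)-\alpha(u)=\tfrac12\kappa_2h^2\alpha''(u)+O(h^3).$$
By (A.2), the two boundary strips contribute $O(\sqrt p\,h^4)$ to $\nu$. The function $\varphi=f\Gamma\alpha''$ is Lipschitz. Symmetrizing in $u$ and $v$ gives
$$\nu=\frac{\kappa_2h^2}{4}\iint_{[0,1]^2}K_h(v-u)\{\mu(v)-\mu(u)\}^T\{\varphi(u)-\varphi(v)\}\,du\,dv+O(\sqrt p\,h^4)=O(\sqrt p\,h^4).$$
Now $nph^8/\sqrt p=(nh^6)(\sqrt p\,h^2)\to0$. Thus (A.4) gives $\|\Pi b\|^2=o_P(\sqrt p)$.

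*Step 3: sufficiency in (a).* Given $\delta>0$, write $\alpha=\alpha_0+\alpha_1$, where $\alpha_0$ is a polynomial and $\|\alpha_1''\|_\infty\le\delta$. The vector $b$ is linear in $\alpha$, and $\Pi$ does not depend on $\alpha$. Steps 1 and 2 give
$$\|\Pi b\|^2\le C\delta^2\tau_n\sqrt p+o_P(\sqrt p).$$
Since $\tau_n$ is bounded and $\delta$ is arbitrary, $\|\Pi b\|^2=o_P(\sqrt p)$.

*Step 4: necessity of (3.1).* Take $q=1$ and $\alpha=0$. Let $U$ be uniform, $X$ be Bernoulli$(1/2)$, $\varepsilon$ be a random sign, and $Z=(1-X)G$, with $U,X,\varepsilon,G$ independent. Then $\mu=0$ and $V=Z$. For every bandwidth, the $(i,j)$ entry of the smoothing matrix vanishes unless $X_i=X_j=1$. Hence $\hat Z_ie_i=Z_i\varepsilon_i$. It suffices to specify $G$ along a subsequence.

Suppose first that $p\ge cn^{1-2/k}$ along a subsequence. Let $G$ have independent coordinates. The first equals $\sqrt n$ with probability $1/n$ and is zero otherwise, and the others are random signs. Then $E(VV^T)=I/2$ and
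$$E\|V\|^k\le C(p^{k/2}+n^{k/2-1})\le Cp^{k/2}.$$
With probability tending to $\frac12\exp(-\frac12)$, exactly one score has a nonzero first coordinate. On that event $\hat{\mathcal R}(\beta)=\infty$.

In the remaining case, $p=o(n^{1-2/k})$ but $p\ge cn^{2/3}$ along a subsequence. Let $G$ be $\sqrt p$ times a uniformly chosen coordinate vector, so that (C6) and (C8) hold. Let $N_l$ count the observations whose $l$th coordinate is nonzero, and let $x_l$ be their mean error. Chernoff's bound gives $\min_lN_l\to\infty$ in probability.

The constraints separate over $l$. With $Q'=\sum_lN_lx_l^2$,
$$\hat{\mathcal R}(\beta)\ge\sum_lN_l\{(1+x_l)\log(1+x_l)+(1-x_l)\log(1-x_l)\}\ge\sum_lN_l\Big(x_l^2+\frac{x_l^4}6\Big)\ge Q'+\frac{Q'^2}{6n}.$$
The first inequality is an equality unless its left side is infinite, and the last is Cauchy–Schwarz. Given the counts, the variables $N_lx_l^2$ are independent, with mean $1$, variance $2-2/N_l$ and bounded fourth moments. Thus $(Q'-p)/\sqrt{2p}\xrightarrow{d}N(0,1)$. The term $Q'^2/(6n)$ is at least $c\sqrt p$, so (2.1) fails.

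*Step 5: necessity of the conditions on $\tau_n$.* We may now assume (3.1). If $\tau_n\not\to0$, apply Theorem 3 along a subsequence with $d=C/h$. Condition (3.4) follows from (B.7) below. This proves necessity in (b).

For (a), use model (3.2) with the functions (3.3), allowing any summable $c_j\ge0$. Proposition A.2 applies with $k=6$. Here $\nu=\nu_0\mathbf 1_p$ for a scalar $\nu_0$.

On $[h,1-h]$ the population fit is convolution with $K_h$, and $\phi_m-K_h*\phi_m=\kappa(mh)\phi_m$. On the boundary strips, the integrand of $\nu_0$ and its version with periodic convolution are both $O(h^3)$. Orthonormality therefore gives
$$\nu_0=\sum_jc_j^28^{-j}\kappa(2^jh)^2+O(h^4)\ge c\,c_{j_n}^2h^3-Ch^4, \tag{A.6}$$
where $j_n$ is defined by $1\le2^{j_n}h<2$.

Put $\iota=\mathbf 1_p/\sqrt p$ and
$$\hat z=\hat{\mathbf Z}\iota,\qquad z=\frac{p^{1/4}}{\sqrt{n(1+ph^2)}}\,\hat z .$$
The matrix $S_h$ reproduces constants and satisfies (B.7). Hence, given the $U_j$, each $\hat z_i$ is normal with mean $O(\sqrt p\,h)$ and variance $O(1)$. It follows that $\|z\|^2=O_P(\sqrt p)$ and $\sum_iz_i^4=O_P(p/n)$. By (A.3),
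$$z^Tb=\sqrt{p\tau_n}\,h^{-3}\nu_0+O_P(p^{3/4}h^{3/2}).$$
We have $ph^6\to0$ and $h^2\tau_n\le nh^7\to0$. Thus (A.1) and (A.6) yield
$$\mathcal W_n\ge c\,c_{j_n}^2\sqrt{\tau_n}-O_P(1). \tag{A.7}$$

If $\tau_n$ is unbounded, choose $n_1<n_2<\cdots$ with distinct $j_{n_l}$ and $\tau_{n_l}\ge l^9$. Set $c_{j_{n_l}}=l^{-2}$, and set all other $c_j$ to zero. Then $\mathcal W_{n_l}\to\infty$ in probability. □

### Proof of Corollary 1

Sufficiency follows from (2.2). For necessity, take $p=\lceil\min(h^{-2},n^{9/20})\rceil$, which satisfies (3.1). Along any subsequence on which $nh^5$ is bounded away from zero, $p\sim h^{-2}$ and $\tau_n\sim nh^5/2$. Now apply Theorem 1. □

### Proof of Theorem 2

Part (a) follows from Theorem 1(a) with $k=6$ and from (A.7), since $j_n\asymp\log n$.

For (b), keep the notation $\hat z=\hat{\mathbf Z}\iota$. The calculation in (A.6) gives $\nu_0\sim\kappa(1)^2h^3$. By (A.3) and the law of large numbers for $(\bar Z_i^T\iota)^2$,
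$$\|\hat z\|^2=n\{1+\kappa(1)^2\theta^2+o_P(1)\},\qquad \hat z^Tb=n\sqrt p\,h^3\{\kappa(1)^2+o_P(1)\}.$$
Let $z$ be the projection of $b$ onto $\hat z$. Then
$$\frac{2z^Tb-\|z\|^2}{\sqrt p}=\frac{\|z\|^2}{\sqrt p}=\frac{(\hat z^Tb)^2}{\sqrt p\,\|\hat z\|^2}\xrightarrow{P}\frac{h_0^5\kappa(1)^4\theta}{1+\kappa(1)^2\theta^2},$$
and $\sum_iz_i^4=O_P(p/n)$ as before.

It remains to bound the right side of (A.1). We have $\hat z^T(b-z)=0$ and
$$\hat{\mathbf Z}(I-\iota\iota^T)=(I-S)\mathbf V(I-\iota\iota^T).$$
The Gaussian matrix $\mathbf V(I-\iota\iota^T)$ is independent of $(S,b,z)$. Therefore
$$\|\Pi(b-z)\|^2=O_P(p\|b\|^2/n)=O_P(ph^4)=o_P(\sqrt p).$$
The result follows from (A.1) with $D=I$. □

### Proof of Theorem 3

*Step 1: a frequency missed by both smoothers.* We may assume $\delta<1$. Put $N=250/\delta$ and $m=\lceil Nd\rceil$. Identify $\phi_j$ with its vector of values at the $U_i$, and let $\Phi=(\phi_1,\dots,\phi_m)$. Then
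$$E\|n^{-1}\Phi^T\Phi-I\|_F^2\le4m^2/n\to0 .$$
Let $\mathcal E_n$ be the event that (3.4) holds and $\|n^{-1}\Phi^T\Phi-I\|\le1/4$. Its probability tends to one. On $\mathcal E_n$,
$$\sum_{j\le m}(\|S\phi_j\|^2+\|T\phi_j\|^2)\le(\|S\|_F^2+\|T\|_F^2)\|\Phi\|^2\le5dn/4,$$
so at most $125d$ of the summands exceed $n/100$.

Averaging over $j$ gives a deterministic $j=j(n)\le m$ whose summand is at most $n/100$ with probability at least $1-\delta/2-o(1)$. With at least that probability,
$$\langle(I-S)\phi_j,(I-T)\phi_j\rangle\ge\frac{3n}4-\frac{2n}{10}\sqrt{\frac54}-\frac n{100}\ge\frac n2. \tag{A.8}$$
For a constant $\Lambda$ to be chosen, set
$$\theta=\min(1,\sqrt p/m),\qquad\mu_0=\theta p^{-1/2}\phi_j,\qquad\alpha=\Lambda m^{-2}\phi_j .$$
These functions are bounded in $C^1$ and $C^2$, respectively.

*Step 2: verification of (D1)–(D4) with $k=6$.* We have $\hat{\mathbf Z}=\mathbf V-T\mathbf V+y\iota^T$, where $y=\theta(I-T)\phi_j$. By (3.4),
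$$\|y\|^2\le Cn\theta^2,\qquad\max_iy_i^2\le C\theta^2d\le C\min(d,p),\qquad\|b\|^2\le Cnd^{-4},\qquad\max_ib_i^2\le Cd^{-3}.$$
Conditioning on the $U_i$ gives
$$\|T\mathbf V\|_F^2+\|\mathbf V^TS\|_F^2=O_P(pd)=o_P(n),\qquad\|\mathbf V^Ty\|=O_P(\sqrt{np})=o_P(n).$$
Lemma B.1(b) gives $\|n^{-1}\mathbf V^T\mathbf V-I\|=o_P(1)$. These bounds imply $\hat{\mathbf Z}^T\hat{\mathbf Z}\succeq nI/2$. The conditional sixth moment of $\|\hat Z_i\|$ is at most $Cp^3$, so (D1) holds.

Property (D2) follows from
$$\|\hat{\mathbf Z}^TS\|_*\le\sqrt p\,\|\mathbf V^TS\|_F+\|T\mathbf V\|_F\|S\|_F+\|S^Ty\|=o_P(\sqrt{np}).$$
Property (D3) holds because $\sum_i\rho_i^2\le Cnd^{-4}+d=O(n^{1/3})$ and $\max_i\rho_i^2=o(n^{-1/2})$. Finally,
$$\|\Pi b\|^2\le Cn^{-1}\|\hat{\mathbf Z}^Tb\|^2=O_P\{(p/n+\theta^2)\|b\|^2\}=O_P(npd^{-6})=o_P(p).$$

*Step 3: the shift.* Take $z=p^{1/4}n^{-1/2}\hat{\mathbf Z}\iota$. Then $\|z\|^2\le C_1\sqrt p$, with $C_1$ independent of $\Lambda$, and $\sum_iz_i^4=O_P(pd/n)=o_P(1)$.

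The contribution of $\mathbf V\iota$ to $z^Tb$ is $O_P(p^{1/4}m^{-2})$. Also $\theta^2\ge p/(m^2+p)$ and $d\le m\le2Nd$. Hence, when (A.8) holds,
$$2z^Tb\ge\Lambda p^{1/4}n^{1/2}\theta m^{-2}+o_P(\sqrt p)\ge\Lambda(2N)^{-3}\sqrt{p\,\tau_n(1/d)}+o_P(\sqrt p).$$
By (A.1), on the same event,
$$\mathcal W_n\ge\frac{Q-p}{\sqrt{2p}}+\frac{\Lambda(2N)^{-3}\sqrt{\tau_n(1/d)}-C_1}{\sqrt2}+o_P(1).$$
A sufficiently large $\Lambda$ gives the assertion. □

### Proof of Theorem 4

Step 4 of the proof of Theorem 1 gives necessity. For sufficiency, note that
$$nh^4\min(1,pg^2)\le nh^4g\sqrt p\le C(nh^6)^{2/3}\sqrt p=o(\sqrt p).$$
Now apply (A.5) and Proposition A.1. □

## Appendix B. Some lemmas

The first lemma adapts the chaining argument of Rudelson and Vershynin [15]. We apply it to blocks of vectors sorted by length, which avoids a logarithmic loss. We write $x_\pm=\max(\pm x,0)$.

**Lemma B.1.** *Let $k\ge2$.*

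*(a) If $x_1,\dots,x_n\in\mathbb R^p$ are fixed, and the $\zeta_i$ are independent and centered with $|\zeta_i|\le1$, then*
$$E\sup_{\|v\|\le1}\Big|\sum_i\zeta_i(x_i^Tv)_+^2\Big|\le C_k\Big\|\sum_ix_ix_i^T\Big\|^{1/2}\Big(\sum_i\|x_i\|^k\Big)^{1/k}.$$

*(b) If the $x_i$ are independent, $\sum_iEx_ix_i^T=I$ and $\eta^k:=\sum_iE\|x_i\|^k\le1$, then $E\|\sum_ix_ix_i^T-I\|\le C_k\eta$.*

**Proof.** Put $\Lambda=\|\sum_ix_ix_i^T\|$. Consider a block $B$ of at most $m$ vectors, each of length at most $R$, and let $|v|_B=\max_{i\in B}|x_i^Tv|$. By Hoeffding's inequality, the sum over $B$ has sub-Gaussian increments on the unit ball for the metric $2\Lambda^{1/2}|v-v'|_B$.

Let $\mathcal N(t)$ be the covering number of the unit ball at radius $t$ for $|\cdot|_B$. The dual Sudakov inequality [9, Section 3.3] states that $t\sqrt{\log\mathcal N(t)}\le CE|G|_B$ for a standard normal vector $G$. The right side is at most $CR\sqrt{\log2m}$. A grid in $[-R,R]^m$ also gives $\log\mathcal N(t)\le m\log(3R/t)$ for $t\le R$.

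Use the first bound for $t\ge R/\sqrt m$ and the second for smaller $t$. Dudley's inequality [9, Chapter 11] bounds the expected supremum for the block by
$$C\Lambda^{1/2}\int_0^R\sqrt{\log\mathcal N(t)}\,dt\le C\Lambda^{1/2}R(\log2m)^{3/2}.$$
Now sort the vectors by decreasing length. The block $2^j\le i<2^{j+1}$ has $m=2^j$ and $R\le2^{-j/k}(\sum_i\|x_i\|^k)^{1/k}$. Summing over $j$ proves (a).

For (b), call the expectation $\mathcal D$. Symmetrization, the identity $y^2=y_+^2+(-y)_+^2$, part (a) and Cauchy–Schwarz give $\mathcal D\le C_k\eta(1+\mathcal D)^{1/2}$. The claim follows. □

The second lemma is an elementary variance bound of Efron–Stein type.

**Lemma B.2.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent. Let $\zeta_i$ be a centered function of $\varepsilon_i$. Let $G_i$ be a vector function of the errors not involving $\varepsilon_i$, and let $G_{ij}$ involve neither $\varepsilon_i$ nor $\varepsilon_j$. If all are square integrable, then*
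$$E\Big\|\sum_i\zeta_iG_i\Big\|^2\le\sum_iE\zeta_i^2\Big\{E\|G_i\|^2+\sum_{j\ne i}E\|G_i-G_{ij}\|^2\Big\}.$$

**Proof.** For $i\ne j$, integration over $\varepsilon_j$ and over $\varepsilon_i$ shows that
$$E\zeta_i\zeta_jG_i^TG_j=E\zeta_i\zeta_j(G_i-G_{ij})^T(G_j-G_{ji}).$$
Apply $2x^Ty\le\|x\|^2+\|y\|^2$ with $x=\zeta_i(G_i-G_{ij})$ and $y=\zeta_j(G_j-G_{ji})$, and sum. □

### Proof of Proposition A.1

Let $E_*$ denote expectation given all the covariates. Put
$$A=\hat{\mathbf Z}(\hat{\mathbf Z}^TD\hat{\mathbf Z})^{-1/2},\qquad H=AA^T,\qquad s=A^T\varepsilon,\qquad Q=\|s\|^2,\qquad L=\sum_iH_{ii}^2,$$
and let $a_i^T$ be the rows of $A$. Then $A^TDA=I$, $\|H\|\le C$, $\sum_jH_{ij}^2\le CH_{ii}$ and $\sum_iH_{ii}\le Cp$. By (D1) and (D2),
$$L=O_P(p^2/n)=o_P(\sqrt p),\qquad\sum_iH_{ii}^{k/2}=o_P(1),\qquad\|A^TS\|_*=o_P(\sqrt p). \tag{B.1}$$

As in [7, Remark 2.7], we use the dual form
$$\hat{\mathcal R}(\beta)=\sup_\lambda F(\lambda),\qquad F(\lambda)=2\sum_i\log(1+\lambda^Ta_ie_i).$$
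It is valid when zero is interior to the convex hull of the $a_ie_i$, which follows from (B.5) below.

*Step 1: the limit of $Q$.* The matrix $D^{1/2}HD^{1/2}$ is a projection of rank $p$, and $Q$ is its quadratic form in the standardized errors. The diagonal part of this form is $p+O_P(\sqrt L)$. The off-diagonal matrix has operator norm at most one and squared Frobenius norm $p-O(L)$.

We use the following case of de Jong [4, Theorem 5.2]. A quadratic form with zero diagonal, in independent standardized variables with bounded fourth moments, is asymptotically normal if the ratio of its operator norm to its Frobenius norm tends to zero. Applied conditionally, this gives $(Q-p)/\sqrt{2p}\xrightarrow{d}N(0,1)$.

*Step 2: preliminary bounds.* Put $r=b-S\varepsilon$, $t=H\varepsilon$ and
$$u_i=\sum_{j\ne i}H_{ij}\varepsilon_j,\qquad y_i=u_i\varepsilon_i,\qquad\ell_i=H_{ii}\varepsilon_i^2,\qquad\xi_i=\varepsilon_i^2-\sigma_i^2 .$$
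Then $w_i:=s^Ta_ie_i=t_ie_i=y_i+\ell_i+t_ir_i$. For $2\le l\le k$, the Marcinkiewicz–Zygmund inequality gives
$$E_*(|t_i|^l+|u_i|^l+|y_i|^l)\le CH_{ii}^{l/2},\qquad E_*|r_i|^l\le C\rho_i^l .$$
Also $E_*\ell_i^{k/2}\le CH_{ii}^{k/2}$. Hence, by (B.1) and (D3),
$$\max_i(|t_i|+|y_i|+\ell_i+|r_i|+|w_i|)=o_P(1),\qquad\sum_i(y_i^4+\ell_i^2)=O_P(L).$$

Let $J=\sum_it_i^2|r_i|(1+|\varepsilon_i|)$. Hölder's inequality gives
$$E_*J\le C\sum_iH_{ii}\rho_i\le C\Big(L\sum_i\rho_i^2\Big)^{1/2}=O_P(pn^{-1/3})=o_P(\sqrt p).$$
Apply Lemma B.1(b) to the vectors $a_i\varepsilon_i$, and note that $|e_i^2-\varepsilon_i^2|\le o_P(1)(1+\varepsilon_i^2)$ uniformly in $i$. This gives
$$\Big\|\sum_ia_ia_i^T\varepsilon_i^2-I\Big\|+\Big\|\sum_ia_ia_i^Te_i^2-I\Big\|=o_P(1). \tag{B.2}$$

*Step 3: the value $F(s)$.* The derivative of $\log(1+w)-w$ is at most $2|w|$ in absolute value for $|w|\le1/2$. Replacing $w_i$ by $t_i\varepsilon_i=y_i+\ell_i$ in this function therefore costs $O(J)$ in total. Since $t^T\varepsilon=\sum_i\sigma_i^2t_i^2=Q$, Taylor's formula yields
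$$F(s)=Q+2t^Tr-\sum_it_i^2\xi_i+\frac23\sum_iy_i^3+O_P(L+J). \tag{B.3}$$
We show that the three middle terms are $o_P(\sqrt p)$.

For the first, $t^Tr=\varepsilon^THb-\varepsilon^THS\varepsilon$. By (D4), $E_*(\varepsilon^THb)^2\le C\|\Pi b\|^2=o_P(p)$. A singular value decomposition and Cauchy–Schwarz give $E_*|\varepsilon^THS\varepsilon|\le C\|HS\|_*=o_P(\sqrt p)$.

For the second, write
$$\sum_it_i^2\xi_i=\sum_iu_i^2\xi_i+2\sum_iu_iH_{ii}\varepsilon_i\xi_i+O_P(L).$$
In each use of Lemma B.2, $G_{ij}$ is obtained from $G_i$ by setting $\varepsilon_j=0$. For $G_i=u_i^2$, we have $E_*G_i^2\le CH_{ii}^2$ and $E_*(G_i-G_{ij})^2\le CH_{ij}^2H_{ii}$. So $\sum_iu_i^2\xi_i=O_P(\sqrt L)$.

Since $\max_i\ell_i=o_P(1)$, we may replace $H_{ii}\varepsilon_i\xi_i$ by $\zeta_i=H_{ii}\varepsilon_i\xi_i1(\ell_i\le1)$. Then $E_*\zeta_i^2\le CH_{ii}$ and $|E_*\zeta_i|\le CH_{ii}$. Lemma B.2 gives $\sum_iu_i(\zeta_i-E_*\zeta_i)=O_P(\sqrt L)$. The linear form $\sum_iu_iE_*\zeta_i$ is centered, with conditional variance at most $CL$. Thus the second term is $o_P(\sqrt p)$.

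For the cubic term, suppose first that $k=4$. Then $L=o_P(1)$, and
$$E_*\sum_i|y_i|^3\le C\sum_iH_{ii}^{3/2}\le C\sqrt{pL}=o_P(\sqrt p).$$

Now let $k>4$. Choose a compactly supported $C^2$ function $\chi$ with $\chi(y)=y^3$ on $[-1,1]$. With probability tending to one, $\sum_iy_i^3$ equals $\Psi=\sum_i\chi(y_i)$. Since $|\chi(y)-y^3|\le Cy^4$ and $2|H_{ij}|\le H_{ii}+H_{jj}$,
$$|E_*\Psi|\le C\sum_{i,j}|H_{ij}|^3+CL\le CL .$$
Let $\Psi_j$ and $y_{ij}$ be the values of $\Psi$ and $y_i$ when $\varepsilon_j$ is set to zero. Put
$$R_j=\sum_{i\ne j}H_{ij}^2\varepsilon_i^2,\qquad B_j=\sum_{i\ne j}H_{ij}\varepsilon_i\chi'(y_i),\qquad B_j'=\sum_{i\ne j}H_{ij}\varepsilon_i\chi'(y_{ij}).$$
As $\chi''$ is bounded,
$$\Psi-\Psi_j=\chi(y_j)+\varepsilon_jB_j'+O(\varepsilon_j^2R_j),\qquad|B_j-B_j'|\le C|\varepsilon_j|R_j .$$
Neither $R_j$ nor $B_j'$ involves $\varepsilon_j$. Also $E_*R_j^2\le CH_{jj}^2$ and $\chi(y)^2\le Cy^4$. The Efron–Stein inequality [1, Theorem 3.1] and $\|H\|\le C$ give
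$$\operatorname{Var}_*\Psi\le\sum_jE_*(\Psi-\Psi_j)^2\le CL+C\sum_jE_*B_j^2\le CL+C\sum_iE_*\varepsilon_i^2\chi'(y_i)^2 .$$
With $\vartheta=\min(2,k-4)>0$, we have $\chi'(y)^2\le C|y|^{2+\vartheta}$. The last sum is therefore at most $C\sum_iH_{ii}^{1+\vartheta/2}=o_P(p)$. Hence $\Psi=o_P(\sqrt p)$.

In both cases, (B.3) gives $F(s)=Q+o_P(\sqrt p)$.

*Step 4: the gradient.* Using $s=\sum_ia_i\sigma_i^2t_i$, we obtain
$$\tfrac12\nabla F(s)-A^Tb=-A^TS\varepsilon-\sum_ia_iu_i\xi_i-\sum_ia_i\varepsilon_iH_{ii}\xi_i-\sum_ia_i(\varepsilon_i+e_i)t_ir_i+\sum_i\frac{a_ie_iw_i^2}{1+w_i}.$$
For the first term, $E_*\|A^TS\varepsilon\|^2\le C\|A^TS\|\,\|A^TS\|_*=o_P(\sqrt p)$. The second has squared norm $O_P(L)$, by Lemma B.2 with $G_i=a_iu_i$. By (B.2), the squared norms of the other three are at most
$$C\sum_i(H_{ii}^2\xi_i^2+t_i^2r_i^2+w_i^4)=O_P(L+J).$$
Thus $\frac12\nabla F(s)=A^Tb+o_P(p^{1/4})$.

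Write $z=Av$. Then $v=A^TDz$ and $\|v\|^2=z^TDz=O_P(\sqrt p)$. The condition $\sum_iz_i^4=o_P(1)$ gives $\max_i|z_ie_i|=o_P(1)$. By (B.2), $-\frac12\nabla^2F=I+o_P(1)$ in operator norm, uniformly on the segment from $s$ to $\lambda_1=s+v$. Consequently,
$$F(\lambda_1)=Q+2z^Tb-z^TDz+o_P(\sqrt p),\qquad\tfrac12\nabla F(\lambda_1)=A^T(b-Dz)+o_P(p^{1/4}). \tag{B.4}$$

*Step 5: a global bound.* By (C7) and the Paley–Zygmund inequality, there is $c_0>0$ such that $\{\varepsilon_i>2c_0\}$ and $\{\varepsilon_i<-2c_0\}$ each have conditional probability at least $c_0$. When $\max_i|r_i|\le c_0$, every $x\in\mathbb R^p$ satisfies
$$(x^Ta_ie_i)_-^2\ge c_0^2\{(x^Ta_i)_+^2\,1(\varepsilon_i<-2c_0)+(-x^Ta_i)_+^2\,1(\varepsilon_i>2c_0)\}.$$
By Lemma B.1(a) and (B.1), replacing the indicators by their conditional probabilities changes the sum over $i$ by $o_P(1)\|x\|^2$, uniformly in $x$. Since $A^TA\succeq cI$,
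$$\sum_i(x^Ta_ie_i)_-^2\ge c\|x\|^2\qquad\text{for all }x. \tag{B.5}$$

Now use $\log(1+y)\le y-y_-^2/2$ for $y>-1$, together with $\max_i|\lambda_1^Ta_ie_i|=o_P(1)$. Throughout the domain of $F$,
$$F(\lambda_1+x)\le F(\lambda_1)+x^T\nabla F(\lambda_1)-c\|x\|^2 .$$
Therefore $0\le\sup F-F(\lambda_1)\le C\|\nabla F(\lambda_1)\|^2$. Together with (B.4) and $A^T=A^T\Pi$, this proves (A.1). □

### Proof of Proposition A.2

Steps 1 and 2 apply to both bandwidths $h$ and $g$.

*Step 1: the smoothing matrix.* By (C1), (C2) and the symmetry of $K$, the eigenvalues of $\Gamma_h(u)$ lie in $[c,C]$ for all $u\in[0,1]$. Since $E\|X\|^4<\infty$, we have $\max_i\|X_i\|\le n^{1/4}$ with probability tending to one.

Truncating $X$ at this level changes $\Gamma_h(u)$ by $O(n^{-1/2}h^{-1})=o(1)$. The term $j=i$ in $\hat\Gamma_h(U_i)$ has the same bound. Given $U_i$, the other truncated summands are independent, and the entries of $K_h\mathcal X_j\mathcal X_j^T$ have size and variance at most $C\sqrt n/h$. Bernstein's inequality bounds the probability of a deviation $\delta\le1$ in any entry by $2\exp(-c\delta^2\sqrt n\,h)$. A union bound gives
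$$\max_i\|\hat\Gamma_h(U_i)-\Gamma_h(U_i)\|=o_P(1). \tag{B.6}$$

It follows that
$$|S_{ij}|\le\frac Cn\|X_i\|\|X_j\|K_h(U_j-U_i),\qquad\frac1n\sum_jK_h(U_j-U_i)\|X_j\|^2\le C .$$
Using Schur's test for the operator norm, we obtain
$$\|S\|\le C,\qquad\sum_jS_{ij}^2\le\frac{C\|X_i\|^2}{nh},\qquad\sum_j|S_{ij}|\|X_j\|\le C\|X_i\|. \tag{B.7}$$

The sample fit reproduces linear coefficient functions, so Taylor's formula gives
$$|b_i|\le C\|\alpha''\|_\infty h^2\|X_i\|. \tag{B.8}$$
The same argument for the population fits, together with $E(XV^T\mid U)=0$, gives (A.2). By (B.7), (B.8) and (C5), $\rho_i^2\le Cn^{-2/3}\|X_i\|^2$. This proves (D3).

*Step 2: a variance bound.* Write $O_j=(U_j,X_j,Z_j)$. Let $\zeta(u,O)$ be matrix valued with $\|\zeta(u,O)\|_F\le K_h(U-u)\omega(O)$, and put $\bar\zeta(u)=E\zeta(u,O)$. We claim that
$$\sum_i\|X_i\|^2\Big\|\frac1n\sum_j\{\zeta(U_i,O_j)-\bar\zeta(U_i)\}\Big\|_F^2=O_P(h^{-1}E\omega^2). \tag{B.9}$$
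For the terms $j\ne i$, condition on $O_i$ and compute the variance, using $f\operatorname{tr}\Gamma\le C$ and $\int K_h^2\le C/h$. The terms $j=i$ contribute at most
$$\frac C{n^2h^2}\max_i\|X_i\|^2\sum_i\{\omega(O_i)^2+E\omega^2\}=O_P(n^{-1/2}h^{-2}E\omega^2),$$
which is of smaller order. This proves (B.9).

*Step 3: proof of (A.3).* The difference between the sample and population local coefficients of $Z$ at $u$ is
$$\hat\Gamma_g(u)^{-1}\frac1n\sum_jK_g(U_j-u)\mathcal X_j(u)\,\Delta_j(u)^T .$$
Here $\mathcal X_j$ is formed with bandwidth $g$, and $\Delta_j(u)$ is the residual of $Z_j$ from the population local fit at $u$. The summands are centered, by the normal equations. For $|U_j-u|\le g$, we have $\|\Delta_j(u)\|\le\|V_j\|+C\sqrt p\,\|X_j\|$.

Thus (B.9) applies with $E\omega^2\le Cp$, and it gives the first bound in (A.3). With $M_j$ in place of $Z_j$, the residual is at most $Ch^2\|X_j\|$, which gives the second bound.

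Finally, $\bar Z_i=V_i+(\mu-\bar\mu)(U_i)^TX_i$, so $E\|\bar Z_i\|^k\le Cp^{k/2}$. Hence
$$E\|\bar{\mathbf Z}^T\bar b-n\nu\|^2\le Cnph^4,\qquad\|\hat{\mathbf Z}-\bar{\mathbf Z}\|_F^2\,\|\bar b\|^2=O_P(nph^4/g).$$
These give the third bound.

*Step 4: proof of (D1).* By orthogonality, $E\bar Z_1\bar Z_1^T\succeq EVV^T\succeq cI$. Condition (3.1) gives $n(p/n)^{k/2}\to0$. Apply Lemma B.1(b) to the standardized $\bar Z_i$ and to the standardized $V_i$. This yields
$$\bar{\mathbf Z}^T\bar{\mathbf Z}\succeq cnI,\qquad\|\mathbf V\|^2\le Cn .$$
Since $p/g=o(n)$, (A.3) transfers the lower bound to $\hat{\mathbf Z}$. For $l=4$ and $l=k$,
$$\sum_i\|\hat Z_i\|^l\le C\sum_i\|\bar Z_i\|^l+C\|\hat{\mathbf Z}-\bar{\mathbf Z}\|_F^l=O_P\{np^{l/2}+(p/g)^{l/2}\}.$$
The rest of (D1) follows.

*Step 5: proof of (D2).* Let $\bar S$ be $S$ with $\hat\Gamma_h$ replaced by $\Gamma_h$. By (B.6), and by (B.9) with $\omega=C\|X\|^2$,
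$$\|S-\bar S\|_F^2\le\frac C{nh}\sum_i\|X_i\|^2\|\hat\Gamma_h(U_i)-\Gamma_h(U_i)\|^2=O_P\Big(\frac1{nh^2}\Big)=o_P(1).$$
The $j$th column of $\mathbf V^T\bar S$ is $n^{-1}\sum_i\zeta(U_j,O_i)X_j$, where
$$\zeta(u,O)=K_h(U-u)\,V(X^T,0)\,\Gamma_h(U)^{-1}\big(I_q,\ h^{-1}(u-U)I_q\big)^T .$$
This is centered because $E(VX^T\mid U)=0$. So (B.9) gives $\|\mathbf V^T\bar S\|_F^2=O_P(p/h)=o_P(n)$. Since $\|\mathbf V\|^2\le Cn$, also $\|\mathbf V^TS\|_F^2=o_P(n)$.

By (A.2), (A.3) and (B.7), $\|\hat{\mathbf Z}-\mathbf V\|_F^2=O_P(npg^2)$ and $\|S\|_F^2=O_P(1/h)$. Since $g^2/h\to0$,
$$\|\hat{\mathbf Z}^TS\|_*\le\sqrt p\,\|\mathbf V^TS\|_F+\|\hat{\mathbf Z}-\mathbf V\|_F\|S\|_F=o_P(\sqrt{np}).$$

*Step 6: proof of (A.4) and (D4).* By (B.8), $\|\Pi b\|^2\le\|b\|^2\le C\|\alpha''\|_\infty^2nh^4$. By (D1) and (A.3),
$$\|\Pi b\|^2\le2\|b-\bar b\|^2+Cn^{-1}\|\hat{\mathbf Z}^T\bar b\|^2\le Cn\|\nu\|^2+O_P(h^3+ph^4/g).$$
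The remainder is $o_P(\sqrt p)$, because $h^4/g=o(n^{-1/3})$. This proves (A.4). Finally, (A.2) gives $n\|\nu\|^2\le Cnph^6=o(p)$, which proves (D4). □

## References

[1] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[2] F. Bravo, J.C. Escanciano, I. Van Keilegom, Two-step semiparametric empirical likelihood inference, Ann. Statist. 48 (2020) 1–26.

[3] S.X. Chen, L. Peng, Y.L. Qin, Effects of data dimension on empirical likelihood, Biometrika 96 (2009) 711–722.

[4] P. de Jong, A central limit theorem for generalized quadratic forms, Probab. Theory Related Fields 75 (1987) 261–277.

[5] J. Fan, T. Huang, Profile likelihood inferences on semiparametric varying-coefficient partially linear models, Bernoulli 11 (2005) 1031–1057.

[6] Y. He, B. Meng, Z. Zeng, G. Xu, On the phase transition of Wilks' phenomenon, arXiv:2008.05974, 2020.

[7] N.L. Hjort, I.W. McKeague, I. Van Keilegom, Extending the scope of empirical likelihood, Ann. Statist. 37 (2009) 1079–1111.

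[8] C. Lam, J. Fan, Profile-kernel likelihood inference with diverging number of parameters, Ann. Statist. 36 (2008) 2232–2260.

[9] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[10] G. Li, L. Lin, L. Zhu, Empirical likelihood for a varying coefficient partially linear model with diverging number of parameters, J. Multivariate Anal. 105 (2012) 85–111.

[11] Y. Liu, C. Zou, Z. Wang, Calibration of the empirical likelihood for high-dimensional data, Ann. Inst. Statist. Math. 65 (2013) 529–550.

[12] A.B. Owen, Empirical Likelihood, Chapman and Hall/CRC, 2001.

[13] S. Portnoy, Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity, Ann. Statist. 16 (1988) 356–366.

[14] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

[15] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math. 61 (2008) 1025–1045.

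[16] X. Shen, L. Xu, An improved dimensional growth rate for empirical likelihood, arXiv:2612.22418, 2026.

[17] P. Speckman, Kernel smoothing in partial linear models, J. R. Stat. Soc. Ser. B 50 (1988) 413–436.

[18] J.H. You, Y. Zhou, Empirical likelihood for semiparametric varying-coefficient partially linear regression models, Statist. Probab. Lett. 76 (2006) 412–422.

[19] L.X. Zhu, L.G. Xue, Empirical likelihood confidence regions in a partially linear single-index model, J. R. Stat. Soc. Ser. B 68 (2006) 549–570.
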